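# Sharp Growth Conditions and Complexity Bounds for the Subspace Powell–Yuan Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The Powell–Yuan algorithm for equality constrained optimization and its subspace version are known to converge when the Hessian approximations are bounded. We determine how fast these matrices may grow. Assume that the gradients are Lipschitz continuous, and the constraint gradients linearly independent, on a compact convex set containing the iterates and trial points. A nondecreasing bound $M_k\geqslant1$ on the norms of the matrices then guarantees a stationary limit point if and only if $\sum M_k^{-4}=\infty$. For positive semidefinite matrices the condition is $\sum M_k^{-2}=\infty$. Necessity is shown by polynomial problems in four variables with prescribed matrices, so Powell's linear growth condition for unconstrained problems does not suffice here. With the PSB update, no bound on the matrices has to be assumed. For bounded matrices and an initial penalty parameter $\mu_0\in[1,\varepsilon^{-2}]$, the worst-case number of iterations is of exact order $\mu_0^{-1}\varepsilon^{-4}$. The upper bounds allow subspaces of dimension two, whatever the number of constraints.

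**Keywords** Constrained optimization · Trust-region methods · Subspace methods · Unbounded Hessian approximations · Worst-case complexity

**Mathematics Subject Classification** 90C30 · 90C53 · 90C55 · 90C60

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Let $g=\nabla f$, and let $A$ be the $n\times m$ matrix of constraint gradients, assumed to have full column rank. We set

$$\lambda=A^+g,\qquad P=I-AA^+,\qquad p=Pg=g-A\lambda .$$

A subscript $k$ denotes evaluation at $x_k$, and $\|\cdot\|$ is the Euclidean or spectral norm.

The algorithm of Powell and Yuan [13], and its subspace version by Grapiglia, Yuan and Yuan [8], take as trial step a global solution $s_k$ of the Celis–Dennis–Tapia (CDT) subproblem [2]

$$\min_{d\in S_k}\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad \|c_k+A_k^Td\|\leqslant\xi_k,\quad \|d\|\leqslant\Delta_k. \tag{1.2}$$

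Here $B_k$ is symmetric and $S_k$ is a subspace, equal to $\mathbb R^n$ in [13]. For fixed $0<b_2\leqslant b_1<1$, the number $\xi_k$ satisfies

$$\min_{d\in S_k,\ \|d\|\leqslant b_1\Delta_k}\|c_k+A_k^Td\|\leqslant\xi_k\leqslant\min_{d\in S_k,\ \|d\|\leqslant b_2\Delta_k}\|c_k+A_k^Td\|. \tag{1.3}$$

Steps are judged by Fletcher's function $\psi_k(x)=f(x)-\lambda(x)^Tc(x)+\mu_k\|c(x)\|^2$. Its predicted change is $D_k=E_k-\mu_kV_k$, where

$$\begin{aligned}E_k&=T_k+\Lambda_k, & T_k&=p_k^Ts_k+\tfrac12s_k^TB_kP_ks_k,\\ V_k&=\|c_k\|^2-\|c_k+A_k^Ts_k\|^2,\quad & \Lambda_k&=-[\lambda(x_k+s_k)-\lambda_k]^T(c_k+\tfrac12A_k^Ts_k).\end{aligned} \tag{1.4}$$

We call the initial penalty parameter $\mu_0$. In this notation the rule (1.17)–(1.18) of [8] reads

$$\mu_k=\begin{cases}\mu_{k-1},&\text{if }E_k\leqslant\frac12\mu_{k-1}V_k,\\ 2\max\{\mu_{k-1},E_k/V_k\},&\text{otherwise.}\end{cases} \tag{1.5}$$

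The step is accepted if the ratio $\rho_k=[\psi_k(x_k+s_k)-\psi_k(x_k)]/D_k$ is positive, and

$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,4\|s_k\|\},&\text{if }\rho_k>0.9,\\ \Delta_k,&\text{if }0.1\leqslant\rho_k\leqslant0.9,\\ \min\{\Delta_k/4,\|s_k\|/2\},&\text{if }\rho_k<0.1.\end{cases} \tag{1.6}$$

Theorem 4.1 of [8] states that an infinite run satisfies

$$\liminf_{k\to\infty}\,(\|c_k\|+\|p_k\|)=0. \tag{1.7}$$

Besides compactness and full rank, it requires that $S_k$ contain $g_k$ and all $m$ constraint gradients, that $S_k$ be invariant under $B_k$, and that the reduced matrices be bounded. Boundedness is not established there for any of the quasi-Newton updates considered, and no rate is given. The subspace technique of [8] extends that of Wang and Yuan [16]. Other subspaces are studied by Zhao and Fan [17] and by Lee et al. [10].

Without constraints, much more is known. Powell [12] allowed $\|B_k\|$ to grow linearly, and Toint [15] allowed any nondecreasing bound $M_k$ with $\sum1/M_k=\infty$. Sharp complexity bounds for growing matrices are due to Leconte and Orban [9] and to Diouane, Habiboullah and Orban [6]. For problem (1.1), the general trust-region theory of Dennis, El-Alem and Maciel [4] assumes bounded matrices. Goyens, Eftekhari and Boumal [7] obtained an $O(\varepsilon^{-2})$ bound for a different method based on Fletcher's function. Other SQP-type methods with bounded matrices reach $\|p\|\leqslant\varepsilon$ and $\|c\|\leqslant\varepsilon^2$ in $O(\varepsilon^{-2})$ iterations [3, 5, 14]. This is the best order listed in [5] when Lipschitz second derivatives are not used. We know of no earlier complexity bound or growth condition for the iteration (1.2)–(1.6).

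We keep that iteration unchanged. Let $M_k\geqslant1$ be a nondecreasing bound on the reduced matrices, and let $1\leqslant\mu_0\leqslant\varepsilon^{-2}$. Under the Lipschitz, rank and boundedness assumptions of Sect. 4, we prove that if $\|p_k\|+\|c_k\|^{1/2}>\varepsilon$ for all $k\leqslant K$, then

$$\sum_{k=1}^K\frac1{M_k^{\,r}}\leqslant\frac{C}{\mu_0\varepsilon^4},\qquad r=\begin{cases}4&\text{for symmetric matrices,}\\2&\text{for positive semidefinite matrices.}\end{cases} \tag{1.8}$$

The subspace need only contain $p_k$ and $A_kc_k$ and be invariant under $P_k$. For every sequence $(M_k)$ and all small $\varepsilon$, the bound is sharp up to the value of $C$. The same analysis gives (1.7) for the PSB update with no hypothesis on the matrices.

The main difficulty is that the penalty parameter may grow with the matrices, so the merit function may change infinitely often. We show that $\mu_k=O(M_k^3\varepsilon^{-2})$, which is just small enough to keep the radius from collapsing. We also show that the contributions of the successive merit functions to (1.8) are bounded by a geometric series.

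Section 2 gives estimates for a single subproblem, and Sect. 3 states the algorithm. The upper bounds are proved in Sect. 4 and the matching examples are constructed in Sect. 5.

## 2 Subspace Properties

Throughout this section the iteration is fixed and its index is omitted. We call $S$ *admissible* if

$$PS\subset S,\qquad p\in S,\qquad Ac\in S. \tag{2.1}$$

*Remark 2.1* Every subspace containing $g$ and the columns of $A$ is admissible. So is $\operatorname{span}\{p,Ac\}$, whose dimension is at most two. Any further direction $d$ can be included by adjoining $Pd$ and $d-Pd$.

Let $S$ be admissible, let $\Pi$ be the orthogonal projector onto $S$, and put $H=\Pi B\Pi$. Thus $\|H\|$ is the norm of the reduced matrix of [8]. Let $M\geqslant\max\{1,\|H\|\}$, and let $L\geqslant1$ bound $\|g\|$, $\|A\|$ and $\|A^+\|$. For a solution $s$ of (1.2), write

$$t=Ps,\qquad v=s-t,\qquad\gamma=\|c\|,\qquad\nu=\min\{\gamma,\Delta\}.$$

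Both $t$ and $v$ belong to $S$. Holding $v$ fixed in (1.2), we see that $t$ solves

$$\min_{w\in PS}\ q(w)\equiv(p+Hv)^Tw+\tfrac12w^THw\quad\text{s.t.}\quad\|w\|^2\leqslant\Delta^2-\|v\|^2. \tag{2.2}$$

In particular, $q(t)\leqslant0$. This decomposition and the Cauchy-type estimates in the next two lemmas adapt Lemmas 3.3 and 3.4 of [13].

**Lemma 2.1** *We have $\|c+A^Ts\|\leqslant\gamma$, $\|v\|\leqslant2L\nu$ and $V\geqslant b_2L^{-4}\gamma\nu$.*

*Proof* Taking $d=0$ in (1.3) gives $\xi\leqslant\gamma$, which proves the first claim. Hence $\|A^Ts\|\leqslant2\gamma$. The second claim follows from $v=(A^+)^TA^Ts$ and $\|v\|\leqslant\Delta$.

For the third we may assume $\gamma>0$. Let $d=-\tau Ac/\|Ac\|\in S$ with $\tau=b_2\nu/L^3$. Since $\|Ac\|\geqslant\gamma/L$, (1.3) gives

$$\xi^2\leqslant\|c+A^Td\|^2\leqslant\gamma^2-2\tau\gamma/L+\tau^2L^2\leqslant\gamma^2-\tau\gamma/L.\qquad\square$$

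The difference between the two exponents in (1.8) comes from the quantity

$$\beta=\begin{cases}1,&\text{if }H\succeq0,\\ \max\{1,\|Hs\|/\|s\|\},&\text{otherwise,}\end{cases} \tag{2.3}$$

where $\beta=1$ if $s=0$. Note that $1\leqslant\beta\leqslant M$.

**Lemma 2.2** *We have*

$$T\leqslant\tfrac12\big(q(t)+\beta\|s\|\|v\|+M\|v\|^2\big). \tag{2.4}$$

*If $p\neq0$ and $\|v\|\leqslant\frac12\min\{\Delta,\|p\|/M\}$, then*

$$q(t)\leqslant-\tfrac18\|p\|\min\{\Delta,\|p\|/M\}. \tag{2.5}$$

*Proof* By (1.4), $T=q(t)-\frac12v^THt$. If $H$ is not positive semidefinite, (2.4) follows from $q(t)\leqslant0$ and

$$|v^THt|=|v^THs-v^THv|\leqslant\beta\|s\|\|v\|+M\|v\|^2.$$

Suppose $H\succeq0$. The function $\tau\mapsto q(\tau t)$ attains its minimum over $[0,1]$ at $1$, so its derivative there, $q(t)+\frac12t^THt$, is nonpositive. Therefore

$$|v^THt|\leqslant\tfrac12t^THt+\tfrac12v^THv\leqslant-q(t)+\tfrac12M\|v\|^2,$$

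and (2.4) holds again.

For (2.5), take $w=-\tau p/\|p\|$ with $\tau=\frac12\min\{\Delta,\|p\|/M\}$. This point is feasible in (2.2), and $q(w)\leqslant-\frac12\tau\|p\|+\frac12M\tau^2\leqslant-\frac14\tau\|p\|$. □

The component $v$ may fill most of the trust region, and then (2.5) is not available. The next lemma covers this case for short steps.

**Lemma 2.3** *If $p\neq0$ and $M\|s\|\leqslant\|p\|/4$, then*

$$T\leqslant-\tfrac12\|p\|\|t\|\qquad\text{and}\qquad\|t\|\geqslant\frac{1-b_1}{5L}\|p\|\|s\|.$$

*Proof* Let $\hat g=g+Hs$ and $a=P\hat g=p+PHs\in PS$. Then $\|\hat g\|\leqslant\frac54L$ and $\|a\|\geqslant\frac34\|p\|$. The feasible set of (1.2) is convex, so

$$\hat g^T(d-s)\geqslant0\quad\text{for every feasible }d. \tag{2.6}$$

Taking $d=v+w$ shows that $t$ minimizes $a^Tw$ over the ball in (2.2). Hence $\|s\|=\Delta$ and $a^Tt=-\|a\|\|t\|$. It follows that

$$T=a^Tt-\tfrac12s^THt\leqslant\big(-\tfrac34+\tfrac18\big)\|p\|\|t\|,$$

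which gives the first inequality.

By (1.3) there is a feasible $d_0$ with $\|d_0\|\leqslant b_1\Delta$. Put

$$e=d_0-s-\zeta a/\|a\|,\qquad\zeta=3\|\hat g\|\Delta/\|a\|.$$

Then $\hat g^Te\leqslant2\|\hat g\|\Delta-\zeta\|a\|<0$. Since $A^Ta=0$, the points $s+\tau e\in S$, $0\leqslant\tau\leqslant1$, satisfy the first constraint of (1.2). If $s^Te<0$, they would also satisfy the second for small $\tau>0$, contradicting (2.6). Thus

$$0\leqslant s^Te\leqslant-(1-b_1)\Delta^2+\zeta\|t\|.$$

Since $\zeta\leqslant5L\Delta/\|p\|$, the second inequality follows. □

## 3 The Algorithm

We study the following method.

**Algorithm 3.1** (Powell–Yuan Algorithm on Admissible Subspaces)

Step 0 Choose $x_1\in\mathbb R^n$, $\Delta_1>0$, $\mu_0>0$, $\varepsilon\in[0,1]$ and $0<b_2\leqslant b_1<1$. Set $k:=1$.

Step 1 Stop if $\|p_k\|+\|c_k\|^{1/2}\leqslant\varepsilon$. Otherwise choose an admissible $S_k$, a symmetric $B_k$ and a number $\xi_k$ satisfying (1.3), and find a solution $s_k$ of (1.2).

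Step 2 Obtain $\mu_k$ from (1.5), and evaluate $D_k$ and $\rho_k$.

Step 3 Let $x_{k+1}=x_k+s_k$ if $\rho_k>0$, and $x_{k+1}=x_k$ if not. Obtain $\Delta_{k+1}$ from (1.6), increase $k$ by one and return to Step 1.

An iteration is *successful* if $\rho_k\geqslant0.1$. We denote the set of successful iterations by $\mathcal K$.

*Remark 3.1* The algorithm of [13], and Algorithm 3.1 of [8] under its assumption A4, are instances of this method apart from the stopping test. Our test is stricter, since it implies their test $\|c_k\|+\|p_k\|\leqslant\varepsilon$. Our upper bounds therefore apply to both.

One way to generate the matrices is the PSB formula of Powell [11]. Start from $B_1=\sigma I$ with $\sigma>0$, and set

$$\widehat B_k=B_k+\frac{r_ks_k^T+s_kr_k^T}{\|s_k\|^2}-\frac{(r_k^Ts_k)s_ks_k^T}{\|s_k\|^4},\qquad r_k=y_k-B_ks_k, \tag{3.1}$$

$$B_{k+1}=\sigma I+\Pi_{k+1}(\widehat B_k-\sigma I)\Pi_{k+1}. \tag{3.2}$$

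If $k\notin\mathcal K$, one may skip (3.1) and take $\widehat B_k=B_k$. We require only that $\|y_k\|\leqslant Y\|s_k\|$ for a constant $Y$, and call the resulting method the *PSB version*.

*Remark 3.2* Under the assumptions of Sect. 4, this requirement holds for both vectors used in [8], namely $y_k=p_{k+1}-p_k$ and $y_k=g_{k+1}-g_k-(A_{k+1}-A_k)\lambda_k$. For nested subspaces, (3.1)–(3.2) is the reduced PSB update of [8]. Formula (3.2) also allows old directions to be discarded, so the dimension can be kept bounded.

The next lemma rests on the Frobenius norm estimate for the PSB formula familiar from Broyden, Dennis and Moré [1].

**Lemma 3.1** *For the PSB version, with $N=3(1+\sigma+Y)$,*

$$\|B_k\|\leqslant N\sqrt k\qquad\text{and}\qquad\sum_{i\in\mathcal K,\ i\leqslant k}\beta_i^2\leqslant N^2k.$$

*Proof* Let $X_k=B_k-\sigma I$ and $e_k=s_k/\|s_k\|$. When (3.1) is applied, put $Q=I-e_ke_k^T$ and $u=(y_k-\sigma s_k)/\|s_k\|$. Then

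$$\widehat B_k-\sigma I=QX_kQ+W,\qquad W=ue_k^T+e_ku^T-(e_k^Tu)e_ke_k^T.$$

Since $QWQ=0$, the two summands are orthogonal in the Frobenius inner product. Moreover $\|W\|_F^2\leqslant2\|u\|^2$ and $\|QX_kQ\|_F^2\leqslant\|X_k\|_F^2-\|X_ke_k\|^2$. The projection in (3.2) does not increase the Frobenius norm, so

$$\|X_{k+1}\|_F^2\leqslant\|X_k\|_F^2-\|X_ke_k\|^2+2(Y+\sigma)^2.$$

When (3.1) is skipped, $\|X_{k+1}\|_F\leqslant\|X_k\|_F$. Summing from $X_1=0$ gives

$$\|X_{k+1}\|_F^2+\sum_{i\in\mathcal K,\ i\leqslant k}\|X_ie_i\|^2\leqslant2(Y+\sigma)^2k.$$

Both claims follow, because $\|B_k\|\leqslant\sigma+\|X_k\|_F$ and $\beta_i^2\leqslant2(1+\sigma)^2+2\|X_ie_i\|^2$. □

## 4 Global Convergence

The following assumptions refer to the iterations under consideration.

- **A1** The points $x_k$ and $x_k+s_k$ lie in a convex set $\Omega$. The functions $f$ and $c$ are continuously differentiable near $\Omega$, and $A$ has full column rank on $\Omega$.
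- **A2** There is $L\geqslant1$ such that $g$ and $A$ are $L$-Lipschitz on $\Omega$, the quantities $|f|,\|c\|,\|g\|,\|A\|,\|A^+\|$ are at most $L$ on $\Omega$, and $\|s_k\|\leqslant L$.

We let $(M_k)$ be any nondecreasing sequence with $M_k\geqslant\max\{1,\|H_k\|\}$.

*Remark 4.1* If $\Omega$ is compact, as in [8], then A2 asks only for Lipschitz continuity of $g$ and $A$. This is not among the stated assumptions of [8]. However, the term $m_1\|s_k\|\|c_k\|$ in Lemma 4.3 of that paper already relies on a Lipschitz estimate for $\lambda$.

We write $a\lesssim b$ if $a\leqslant Cb$ for a positive constant $C$ depending only on $L$, $b_1$, $b_2$ and $\Delta_1$. The constants in the lemmas depend only on these four numbers. Until the end of the proof of Theorem 4.1 we assume

$$0<\varepsilon\leqslant1,\qquad1\leqslant\mu_0\leqslant\varepsilon^{-2},\qquad\text{and set}\quad\omega=\sqrt{\mu_0}\,\varepsilon^2\in[\varepsilon^2,\varepsilon]. \tag{4.1}$$

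The lemmas concern iterations at which the algorithm does not stop. We omit the index $k$ where possible.

By A1 and A2, $\lambda=(A^TA)^{-1}A^Tg$ is bounded and Lipschitz on $\Omega$, with constants depending only on $L$. Lemma 2.1 gives $\|c+\frac12A^Ts\|\leqslant\gamma$. Together with (2.4), this yields a constant $C_1\geqslant1$ such that

$$|\Lambda|\leqslant C_1\gamma\|s\|,\qquad E\leqslant\tfrac12q(t)+C_1\big(\beta\gamma\|s\|+M\nu^2\big). \tag{4.2}$$

**Lemma 4.1** *There is a constant $\kappa\in(0,1)$ such that*

$$\gamma\leqslant\kappa\min\Big\{\Delta,\frac{\varepsilon^2}{M\beta}\Big\} \tag{4.3}$$

*implies $E\leqslant-\frac1{128}\varepsilon\min\{\Delta,\varepsilon/M\}$.*

*Proof* Take $\kappa=1/(256C_1L)$ and put $\delta=\min\{\Delta,\varepsilon/M\}$. Since $\gamma\leqslant\varepsilon^2/4$ and the algorithm does not stop, $\|p\|>\varepsilon/2$. Also

$$\|v\|\leqslant2L\kappa\delta\leqslant\delta/4\leqslant\tfrac12\min\{\Delta,\|p\|/M\},$$

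so (2.5) gives $q(t)\leqslant-\varepsilon\delta/32$. From $\|s\|\leqslant\min\{\Delta,L\}\leqslant LM\delta/\varepsilon$ we get $\beta\gamma\|s\|\leqslant\kappa L\varepsilon\delta$. Finally $M\nu^2\leqslant M\gamma^2\leqslant\kappa\varepsilon\delta$. Substitution in (4.2) proves the claim. □

Lemma 4.1 does not involve the penalty parameter, and it shows that Step 2 is well defined at every nonstationary point. Indeed, $V>0$ if $\gamma>0$, while $E<0=V$ if $\gamma=0$. In both cases (1.5) gives $D\leqslant-\frac12\mu V$. With Lemma 2.1 we obtain

$$D<0,\qquad D\leqslant E,\qquad\mu\gamma\nu\lesssim|D|. \tag{4.4}$$

**Lemma 4.2** *For every $k$, $\mu_k\lesssim M_k^3\varepsilon^{-2}$.*

*Proof* Since $\mu_0\leqslant\varepsilon^{-2}$ and $(M_k)$ is nondecreasing, it suffices to consider an iteration at which the parameter is increased. There $E>\frac12\mu_{k-1}V\geqslant0$, so $\mu_k\leqslant4E/V$. By Lemma 4.1, (4.3) fails. Hence

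$$\nu\geqslant\kappa\min\{\Delta,\varepsilon^2/M^2\}\geqslant\frac{\kappa\varepsilon^2\|s\|}{LM^2}.$$

Now (4.2) and Lemma 2.1 give

$$\mu_k\lesssim\frac{M\gamma\|s\|+M\nu^2}{\gamma\nu}\leqslant M\Big(\frac{\|s\|}\nu+1\Big)\lesssim\frac{M^3}{\varepsilon^2}.\qquad\square$$

**Lemma 4.3** *There is a constant $\theta>0$ such that every iteration with $\|s_k\|\leqslant\theta\omega/M_k$ is successful. Consequently,*

$$\min\{\Delta_k,\Delta_{k+1}\}\gtrsim\omega/M_k\quad\text{for every }k. \tag{4.5}$$

*Proof* Let $0<\theta\leqslant1/8$ and suppose that $\ell=\|s\|\leqslant\theta\omega/M$. The implied constants below do not depend on $\theta$. Write

$$f(x+s)=f+g^Ts+e_f,\qquad c(x+s)=c+A^Ts+e_c,\qquad\lambda'=\lambda(x+s),$$

where $|e_f|,\|e_c\|\leqslant L\ell^2/2$. Direct substitution gives

$$\begin{aligned}\psi(x+s)-\psi(x)-D={}&e_f-\lambda'^Te_c-\tfrac12(\lambda'-\lambda)^TA^Ts-\tfrac12s^THt\\&+\mu\big(2(c+A^Ts)^Te_c+\|e_c\|^2\big).\end{aligned}$$

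We have $\gamma\ell^2\leqslant\theta\gamma\nu+\ell^4/\theta$. This follows from $\ell^2\leqslant\theta\Delta$ if $\nu=\Delta$, and from the arithmetic–geometric mean inequality if $\nu=\gamma$. Using (4.4), we obtain

$$|\rho-1||D|\lesssim\theta|D|+R,\qquad R=\ell^2+M\ell\|t\|+\theta^{-1}\mu\ell^4. \tag{4.6}$$

We show that $R\lesssim\sqrt\theta\,|D|$ in each of three cases.

*Case 1: $\gamma\geqslant\varepsilon^2/(16C_1)$.* Then $\omega\lesssim\sqrt\mu\,\gamma$, so $M\ell\lesssim\theta\sqrt\mu\,\gamma$. Since also $\ell\leqslant\Delta$ and $\mu\geqslant1$, we have $\ell\lesssim\sqrt\mu\,\nu$. The first two terms of $R$ therefore sum to at most $2M\ell^2\lesssim\theta\mu\gamma\nu$. Furthermore $\ell^2\leqslant\theta\min\{\varepsilon^2,\Delta\}\lesssim\theta\nu$, so $\theta^{-1}\mu\ell^4\lesssim\theta\mu\nu^2$. By (4.4), $R\lesssim\theta|D|$.

In the other two cases $\gamma<\varepsilon^2/(16C_1)$. Then $\|p\|>\varepsilon/2$ and $M\ell\leqslant\theta\varepsilon\leqslant\|p\|/4$, so Lemma 2.3 gives

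$$T\leqslant-\tfrac14\varepsilon\|t\|,\qquad\varepsilon\ell\lesssim\|t\|. \tag{4.7}$$

*Case 2: $\gamma<\varepsilon^2/(16C_1)$ and $\|t\|\geqslant\ell/2$.* By (4.2) and (4.7), $D\leqslant T+|\Lambda|\leqslant-\varepsilon\ell/16$. The first two terms of $R$ sum to at most $2\theta\varepsilon\ell$. By Lemma 4.2,

$$\theta^{-1}\mu\ell^4\lesssim\theta^{-1}\frac{M^3}{\varepsilon^2}\Big(\frac{\theta\varepsilon}M\Big)^3\ell=\theta^2\varepsilon\ell.$$

Hence $R\lesssim\theta|D|$.

*Case 3: $\gamma<\varepsilon^2/(16C_1)$ and $\|t\|<\ell/2$.* Now $\ell\leqslant2\|v\|\lesssim\nu\leqslant\gamma$, so (4.4) gives $\mu\ell^2\lesssim\mu\gamma\ell\lesssim|D|$. In particular $|\Lambda|\lesssim|D|$. Since $-T\leqslant|D|+|\Lambda|$, (4.7) yields

$$\varepsilon^2\ell\lesssim\varepsilon\|t\|\lesssim|D|.$$

Therefore $M\ell\|t\|\leqslant\theta\varepsilon\|t\|\lesssim\theta|D|$ and $\theta^{-1}\mu\ell^4\leqslant\theta\mu\ell^2\lesssim\theta|D|$. Finally, $\ell\leqslant\theta\omega\leqslant\theta\mu\varepsilon^2$ implies

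$$\ell^4\leqslant\theta(\mu\ell^2)(\varepsilon^2\ell)\lesssim\theta D^2.$$

Hence $R\lesssim\sqrt\theta\,|D|$.

By (4.6), $|\rho-1|\lesssim\sqrt\theta$ in all cases. We fix $\theta$ so small that $\rho\geqslant0.1$.

The radius decreases only when $\rho_k<0.1$, and then $\Delta_{k+1}\geqslant\|s_k\|/4>\theta\omega/(4M_k)$. As $(M_k)$ is nondecreasing, induction gives (4.5) with the constant $\min\{\Delta_1,\theta/4\}$. □

In the next estimate, the first factor will make the contributions of different penalty parameters summable. The second factor removes the need for an upper bound on the merit function.

**Lemma 4.4** *For every $k$,*

$$|D_k|\gtrsim\Big(\frac{\mu_k}{\mu_0}\Big)^{1/6}\big(1+\mu_k\|c_k\|^2\big)^{7/6}\frac{\omega^2}{M_k^2\beta_k^2}.$$

*Proof* Put $\alpha=\mu/\mu_0\in[1,\mu]$. By Lemma 4.2 and (4.1),

$$\alpha\lesssim M^3\varepsilon^2/\omega^2\leqslant(M\varepsilon/\omega)^3.$$

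If (4.3) holds, then Lemma 4.1 and (4.5) give $|D|\gtrsim\varepsilon\omega/M\gtrsim\alpha^{1/3}\omega^2/M^2$. If (4.3) fails, then (4.5) and $\omega\geqslant\varepsilon^2$ give $\nu\gtrsim\varepsilon^2/(M\beta)$, and so $|D|\gtrsim\mu\nu^2\gtrsim\alpha\omega^2/(M\beta)^2$. In either case

$$|D|\gtrsim\alpha^{1/6}\frac{\omega^2}{M^2\beta^2}. \tag{4.8}$$

Next, (4.5) and $\gamma\leqslant L$ imply $\nu\gtrsim\gamma\omega/M$. Lemma 4.2 gives

$$(\alpha\mu\gamma^2)^{1/6}\lesssim\mu^{1/3}\lesssim M\varepsilon^{-2/3}\leqslant M/\omega.$$

Hence, by (4.4),

$$|D|\gtrsim\mu\gamma^2\frac\omega M\gtrsim\alpha^{1/6}(\mu\gamma^2)^{7/6}\frac{\omega^2}{M^2}. \tag{4.9}$$

Use (4.8) if $\mu\gamma^2\leqslant1$ and (4.9) otherwise. □

**Lemma 4.5** *We have $\sum_{k\in\mathcal K}(M_k\beta_k)^{-2}\lesssim\omega^{-2}$.*

*Proof* For $j\geqslant0$, let $I_j$ be the set of $k$ such that exactly $j$ of the iterations $1,\dots,k$ increase the penalty parameter. The indices in $I_j$ are consecutive. They share one value $\mu\geqslant2^j\mu_0$, and hence one merit function $\psi$.

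Let $\Psi=\psi+L+L^3+1$. Since $|f-\lambda^Tc|\leqslant L+L^3$, we have $1\leqslant\Psi\lesssim1+\mu\|c\|^2$ on $\Omega$. For every $k\in I_j$, $\Psi(x_{k+1})\leqslant\Psi(x_k)$. If $k$ is also successful, the convexity of $u\mapsto u^{-1/6}$ and Lemma 4.4 give

$$\Psi(x_{k+1})^{-1/6}-\Psi(x_k)^{-1/6}\geqslant\frac{|D_k|}{60\,\Psi(x_k)^{7/6}}\gtrsim\frac{2^{j/6}\omega^2}{M_k^2\beta_k^2}.$$

The differences on the left are nonnegative throughout $I_j$, and their sum is at most $1$. Thus

$$\sum_{k\in\mathcal K\cap I_j}(M_k\beta_k)^{-2}\lesssim2^{-j/6}\omega^{-2}.$$

Summation over $j$ completes the proof. □

To include the unsuccessful iterations, we adapt the counting argument of Powell [12].

**Theorem 4.1** *Let $0<\varepsilon\leqslant1$ and $1\leqslant\mu_0\leqslant\varepsilon^{-2}$. Suppose that Algorithm 3.1 completes $K$ iterations for which* A1 *and* A2 *hold. Let $N_k\geqslant1$ be a nondecreasing sequence with*

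$$\sum_{i\in\mathcal K,\ i\leqslant k}\beta_i^2\leqslant kN_k^2\qquad(k\leqslant K). \tag{4.10}$$

*Then*

$$\sum_{k=1}^K\frac1{M_k^2N_k^2}\leqslant\frac C{\mu_0\varepsilon^4}, \tag{4.11}$$

*where $C$ depends only on $L$, $b_1$, $b_2$ and $\Delta_1$. In particular,* (1.8) *holds with $r=4$, and it holds with $r=2$ if every $H_k$ is positive semidefinite.*

*Proof* Let $n_k$ be the number of successful iterations among the first $k$. By (1.6) and (4.5),

$$\omega/M_k\lesssim\Delta_{k+1}\leqslant4^{2n_k-k}\Delta_1.$$

If $n_k<k/3$, this gives $M_k^{-2}\lesssim4^{-2k/3}\omega^{-2}$. Such indices therefore contribute $\lesssim\omega^{-2}$ in total to the sum in (4.11).

Let $a_1\geqslant a_2\geqslant\cdots$ be the numbers $(M_i\beta_i)^{-2}$, for $i\in\mathcal K$ and $i\leqslant K$, in nonincreasing order. Suppose $n_k\geqslant k/3$. By (4.10), at most $k/6$ successful indices $i\leqslant k$ have $\beta_i^2>6N_k^2$. At least $\lceil k/6\rceil$ successful indices thus satisfy $(M_i\beta_i)^{-2}\geqslant(M_kN_k)^{-2}/6$, which means that

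$$(M_kN_k)^{-2}\leqslant6a_{\lceil k/6\rceil}.$$

These $k$ contribute at most $36\sum_ia_i\lesssim\omega^{-2}$, by Lemma 4.5. Since $\omega^2=\mu_0\varepsilon^4$, this proves (4.11).

By (2.3), one may always take $N_k=M_k$, and one may take $N_k=1$ in the semidefinite case. □

**Corollary 4.1** *Run Algorithm 3.1 with $\varepsilon=0$ and any $\mu_0>0$, and suppose that* A1 *and* A2 *hold. Assume one of the following:*

(a) $\sum_kM_k^{-4}=\infty$;

(b) *$H_k\succeq0$ for all $k$, and $\sum_kM_k^{-2}=\infty$;*

(c) *the PSB version is used.*

*Then the algorithm either stops at a Kuhn–Tucker point or satisfies* (1.7).

*Proof* Replacing $c$ by $\sqrt{\mu_0}\,c$ and each $\mu_k$ by $\mu_k/\mu_0$ leaves the steps, the merit functions and the ratios unchanged. We may therefore assume $\mu_0=1$.

If the conclusion fails, there is $\varepsilon\in(0,1]$ with $\|p_k\|+\|c_k\|^{1/2}>\varepsilon$ for all $k$. Theorem 4.1 then applies for every $K$, which contradicts (a) or (b). In case (c), Lemma 3.1 allows $M_k=N\sqrt k$ and $N_k=N$, and (4.11) would bound the harmonic series. □

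**Corollary 4.2** *Under the hypotheses of Theorem 4.1, let $r=2$ if all $H_k$ are positive semidefinite and $r=4$ otherwise. If $\|H_k\|=O(k^a)$ with $0\leqslant a<1/r$, then*

$$K=O\big((\mu_0\varepsilon^4)^{-1/(1-ra)}\big).$$

*If $\|H_k\|=O(k^{1/r})$, or if the PSB version is used, then $\log K=O(\mu_0^{-1}\varepsilon^{-4})$.*

*Proof* Apply Theorem 4.1, using $\sum_{k\leqslant K}k^{-ra}\geqslant K^{1-ra}$, $\sum_{k\leqslant K}k^{-1}\geqslant\log K$ and Lemma 3.1. □

*Remark 4.2* For bounded, possibly indefinite matrices, the choice $\mu_0=1$ made in the experiments of [8] gives $O(\varepsilon^{-4})$ iterations. The choice $\mu_0=\varepsilon^{-2}$ gives a point with $\|p_k\|\leqslant\varepsilon$ and $\|c_k\|\leqslant\varepsilon^2$ in $O(\varepsilon^{-2})$ iterations. This is the order obtained in [3, 5, 14] with nonsmooth merit functions.

## 5 Worst-Case Examples

We now show that (1.8) cannot be improved in its dependence on $(M_k)$, $\mu_0$ or $\varepsilon$. The examples use $S_k=\mathbb R^n$, so they apply to the original algorithm of [13]. Their matrices are prescribed and are not claimed to arise from a quasi-Newton formula.

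**Theorem 5.1** *Given $\Delta_1$, $b_1$ and $b_2$, there are positive constants $\varepsilon_0$, $C_0$ and $L$ with the following property. Let $r\in\{2,4\}$, $0<\varepsilon\leqslant\varepsilon_0$ and $0<\mu_0\leqslant\varepsilon^{-2}$. Let $M_k\geqslant1$ be nondecreasing, and let $K\in\mathbb N\cup\{\infty\}$ satisfy*

$$\sum_{k=1}^KM_k^{-r}\leqslant\frac{C_0}{\mu_0\varepsilon^4}. \tag{5.1}$$

*Then there are a polynomial problem with $n=4$ and $m=1$, a starting point, and symmetric matrices with $\|B_k\|\leqslant M_k$, such that Algorithm 3.1 with $S_k=\mathbb R^4$ performs $K$ successful iterations with $\|p_k\|>\varepsilon$ and $\mu_k=\mu_0$. For these iterations* A1 *and* A2 *hold with the constant $L$ and a compact set $\Omega$. If $r=2$, the matrices are positive definite.*

*Proof* We first assume

$$\Delta_1\geqslant2,\qquad\varepsilon\leqslant\min\{1/16,b_2\},\qquad64\mu_0\varepsilon^3\leqslant1, \tag{5.2}$$

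and take $C_0=2^{-12}$. The last two conditions hold for small $\varepsilon$, because $\mu_0\varepsilon^3\leqslant\varepsilon$.

*The problem.* Write $x=(u,z,w_0,w_1)$, with coordinate vectors $e_u,e_z,e_0,e_1$. Let $h(z)=3z^2-2z^3$ and

$$c(x)=(1-h(z))w_0-h(z)w_1,\qquad f(x)=\varepsilon u-z\,c(x),\qquad\Omega=[-1/\varepsilon,0]\times[0,1]^3.$$

On $\Omega$, these functions and their first and second derivatives are bounded by an absolute constant. Also $\|A\|^2\geqslant(1-h)^2+h^2\geqslant1/2$. At a point with $z=j\in\{0,1\}$,

$$c=(-1)^jw_j,\quad A=(-1)^je_j,\quad\lambda=-j,\quad p=\varepsilon e_u-c\,e_z,\quad f-\lambda c=\varepsilon u. \tag{5.3}$$

*The iterates.* Let $\eta_k=0$ if $r=2$, and $\eta_k=M_k/8$ if $r=4$. Define

$$\gamma_k=\frac{8\varepsilon^2}{(1+\eta_k)M_k},\qquad\tau_k=\frac{\mu_0\gamma_k^2}\varepsilon.$$

The sequence $(\gamma_k)$ is nonincreasing, and

$$\gamma_k\leqslant8\varepsilon^2\leqslant\min\{1/32,b_2\},\qquad\tau_k\leqslant1,\qquad\gamma_k^2\leqslant2^{12}\varepsilon^4M_k^{-r}.$$

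With $j=(k-1)\bmod2$, let $x_k$ have the coordinates

$$u=-\sum_{i<k}\tau_i,\qquad z=j,\qquad w_j=\gamma_k,\qquad w_{1-j}=0.$$

By (5.1), $\sum_{k\leqslant K}\tau_k\leqslant1/\varepsilon$. Hence $x_k,x_{k+1}\in\Omega$ for all $k\leqslant K$.

The normal and tangential components of $s=x_{k+1}-x_k$ are

$$v=-\gamma_ke_j,\qquad t=-\tau_ke_u+(-1)^je_z+\gamma_{k+1}e_{1-j}.$$

Thus $1\leqslant\|t\|\leqslant\|s\|<2$, and (5.3) gives

$$c_k+A_k^Ts=0,\qquad\|p_k\|>\varepsilon,\qquad p_k^Tt=-\varepsilon\tau_k-\gamma_k. \tag{5.4}$$

*The matrices.* Put $\tilde p=p_k-\eta_k\gamma_kt$. Then

$$\|\tilde p\|\leqslant\varepsilon+2(1+\eta_k)\gamma_k\leqslant2\varepsilon,\qquad-\tilde p^Tt\geqslant(1+\eta_k)\gamma_k=8\varepsilon^2/M_k.$$

Define

$$B_k=\frac14\Big(I-\frac{tt^T}{\|t\|^2}\Big)+\frac{\tilde p\tilde p^T}{-\tilde p^Tt}+\eta_k\big(te_j^T+e_jt^T\big). \tag{5.5}$$

Since $t\perp e_j$, we have $\|B_k\|\leqslant\frac14+\frac12M_k+\frac14M_k\leqslant M_k$.

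The first two terms of (5.5) have a positive definite sum. The third vanishes as a quadratic form on $e_j^\perp$, the null space of $A_k^T$. So $B_k$ is positive definite on that space, and on all of $\mathbb R^4$ if $r=2$. Moreover $P_kB_kv=-\eta_k\gamma_kt$ and $P_kB_kt=-\tilde p$, whence

$$P_k(g_k+B_ks)=0. \tag{5.6}$$

*The run.* Suppose that the algorithm has reached $x_k$ with $\Delta_k\geqslant2$ and $\mu_{k-1}=\mu_0$. Since $\|v\|\leqslant b_2\Delta_k$, (1.3) forces $\xi_k=0$. By (5.4) and (5.6), $s$ is the unique solution of (1.2).

Equation (5.6) gives $s^TB_kt=-p_k^Tt$. Together with (5.3) and (5.4), this yields

$$T_k=-\tfrac12(\varepsilon\tau_k+\gamma_k),\qquad\Lambda_k=\tfrac12\gamma_k,\qquad V_k=\gamma_k^2.$$

Thus $E_k=-\frac12\mu_0\gamma_k^2<0$. The penalty parameter is unchanged, and $D_k=-\frac32\mu_0\gamma_k^2$. On the other hand,

$$\psi_k(x_{k+1})-\psi_k(x_k)=-\varepsilon\tau_k+\mu_0(\gamma_{k+1}^2-\gamma_k^2)\leqslant-\mu_0\gamma_k^2.$$

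Hence $\rho_k\geqslant2/3$, the step is accepted, and $\Delta_{k+1}\geqslant\Delta_k$. By induction the result holds under (5.2).

*Small initial radii.* If $\Delta_1<2$, put $a=\Delta_1/2$. Construct the example for the initial radius $2$ and the tolerance $\varepsilon/a$, which satisfy (5.2) when $\varepsilon$ is small. Then replace $f$ and $c$ by $a^2f(x/a)$ and $a\,c(x/a)$. This multiplies $x_k$, $s_k$, $\Delta_k$ and $p_k$ by $a$, and leaves $B_k$, $\mu_k$ and $\rho_k$ unchanged. The result follows with $C_0=2^{-12}a^4$ and with $L$ divided by $a$. □

**Corollary 5.1** *Fix $\Delta_1$, $\mu_0$, $b_1$, $b_2$ and a nondecreasing sequence $M_k\geqslant1$. Consider the infinite runs of Algorithm 3.1 with $\varepsilon=0$ that satisfy* A1, A2 *and $\|H_k\|\leqslant M_k$.*

(a) *All of them satisfy* (1.7) *if and only if $\sum_kM_k^{-4}=\infty$.*

(b) *All of those with $H_k\succeq0$ for every $k$ satisfy* (1.7) *if and only if $\sum_kM_k^{-2}=\infty$.*

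*Both statements remain true if $\Omega$ is required to be compact.*

*Proof* Sufficiency is Corollary 4.1. If the relevant series converges, then (5.1) holds with $K=\infty$ for all small $\varepsilon>0$. Theorem 5.1 then gives a run in a compact set with $\inf_k\|p_k\|>0$. □

*Remark 5.1* The algorithm can therefore fail with positive definite matrices satisfying $\|B_k\|\leqslant k^{0.51}$, and with symmetric matrices satisfying $\|B_k\|\leqslant k^{0.26}$. For constant $M_k$ and $1\leqslant\mu_0\leqslant\varepsilon^{-2}$, Theorems 4.1 and 5.1 give the exact worst-case order $\mu_0^{-1}\varepsilon^{-4}$. The worst case is taken over the class defined by A1 and A2 with a fixed, sufficiently large $L$, in which the diameter of $\Omega$ is not restricted.

## 6 Conclusion and Future Research

Under A1 and A2, the boundedness hypothesis in the convergence theorems of [8] and [13] can be replaced by $\sum M_k^{-4}=\infty$, or by $\sum M_k^{-2}=\infty$ for positive semidefinite matrices. Neither condition on the bound $M_k$ can be weakened, and the accompanying iteration bounds are sharp. The subspaces may have dimension two, and the PSB version needs no assumption on its matrices.

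Two questions remain open. We do not know whether the exponential bound for the PSB version is attained. We also have not shown that the damped BFGS matrices used in the experiments of [8] always satisfy $\sum M_k^{-2}=\infty$, so for that update the boundedness hypothesis is weakened but not removed.
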